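# Decomposing acyclic flows with $O(m\log\log n)$ transfers, and no better

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow on an acyclic network can be decomposed into paths by repeatedly transferring flow from two consecutive paths to their concatenation. Orlin's $O(nm)$ max flow algorithm builds its compact networks from transfers of this kind. We determine how many transfers are needed in the worst case, when path flows may be real and different paths with the same ends are kept distinct. For networks with $n$ internal nodes and $m\ge 2n+2$ arcs, parallel arcs allowed, the answer is $\Theta(m\log(2+\log_{m/n}n))$. This is $\Theta(m\log\log n)$ when $m=O(n)$, where the best previous bound was $O(m\log n)$. It is $O(m)$ when $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.

We also give a randomized algorithm that finds a decomposition, not necessarily with the fewest transfers. Its expected time is $O(m\log^{1-\gamma}n)$ for a constant $\gamma>0$, and $O(m)$ when $m\ge n^{1+\epsilon}$. It runs on a real RAM that can read the leading bits of a number. Comparison-based algorithms need $\Omega(m\log n)$ time.

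## 1 Introduction

Every acyclic flow is a sum of at most $m$ path flows [2, 6]. Listing these paths can take $\Theta(nm)$ space, an obstacle known as the flow decomposition barrier [7]. Fast algorithms therefore handle the paths implicitly. The standard tool is the dynamic tree of Sleator and Tarjan [11], which finds the ends and the flow of every path in $O(m\log n)$ time.

Orlin's max flow algorithm [10] contains an instance of this task. To form a compact network, it transfers capacity from paths of anti-abundant arcs to pseudo-arcs that join critical nodes. Later it must map flows on the pseudo-arcs back to the paths. The paths are too long to keep, so Appendix C of [10] recovers them by replaying a log of dynamic tree operations.

Suppose that every transfer combines just two consecutive arcs or pseudo-arcs. Then the list of transfers is itself a representation of the paths. From a list of $s$ transfers one can print any path in time proportional to its length, and map any new path flows back to the arcs in $O(m+s)$ time. We ask how short this list can be.

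Repeatedly eliminating a node of least degree, as in [5, Appendix A], uses $O(m\log n)$ transfers. Agarwal et al. [1] use the same two-arc operation to decompose flows approximately in parallel. For an integral flow of value $|f|$, Cáceres [4] extracts a chain representation in $O(m\log|f|)$ time. In simple networks the logarithm in dynamic tree bounds can often be lowered to $\log(n^2/m)$ [8], but this is still $\Theta(\log n)$ for $m\le n^{2-\epsilon}$. For general flows on sparse networks, we know of no earlier bound below $m\log n$ and of no superlinear lower bound.

**Our contribution.** Let $n$ be the number of internal nodes, let $d=\max\{2,m/n\}$, and let
$$\lambda(n,m)=\log(2+\log_d n).$$
We prove the following.

1. Every acyclic flow can be decomposed with $O(m\lambda(n,m))$ transfers, which can be found in expected polynomial time.
2. Whenever $m\ge 2n+2$, some flow needs $\Omega(m\lambda(n,m))$ transfers. The examples have parallel arcs, but the bound $\Omega(m\log\log n)$ also holds for simple networks with $m=O(n)$.
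3. On a real RAM that can read leading bits, a decomposition can be found in $O(m\log^{1-\gamma}n)$ expected time, and in $O(m)$ expected time if $m\ge n^{1+\epsilon}$. On the networks of item 2, comparison-based algorithms need $\Omega(m\log n)$ time.

The path flows may be fractional even if the arc flows are integral. The lower bounds treat different paths with the same ends as different pseudo-arcs, as in Appendix B of [10]. We do not obtain $O(m\log\log n)$ *time* on sparse networks. Our results also leave the $O(nm)$ bound of [10] unchanged, since its bottleneck is elsewhere.

The upper bound is reached in phases. Each phase uses $O(m)$ transfers and raises the ratio of arcs to nodes from $d$ to $d^{27/26}$. It cuts the arcs into "coins" from a few classes of denominations, so that at most nodes each class enters and leaves in nearly equal amounts. Coins of one class can be strung into long paths cheaply. The small flow that is left over then rides along these paths to a few retained nodes.

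Section 2 gives definitions and three basic lemmas. Section 3 introduces coins, and Section 4 shows how to join them. Section 5 describes a phase. Sections 6 and 7 bound the number of transfers and the running time. Section 8 proves the lower bounds.

## 2 Notation, definitions, and basic lemmas

A *network* is an acyclic directed graph, possibly with parallel arcs, in which each node is either a *terminal* or *internal*. A *flow* $f$ assigns a positive real number to each arc and is conserved at each internal node. Arcs without flow and isolated nodes are discarded. The *throughput* $F(v)$ is the total flow entering $v$. Logarithms are to base 2.

A path is a sequence of consecutive arcs. It is *complete* if both of its ends are terminals. A *program* is a list of *transfers*. Initially the arcs are the only *available* paths. A transfer at an internal node $v$ names an available path $P$ ending at $v$ and an available path $Q$ starting at $v$, and it makes $PQ$ available.

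A *representation* of $f$ is an identity $f=\sum_P y_P\chi^P$ with positive coefficients, where each $P$ is available and $\chi^P$ is its incidence vector. A program *decomposes* $f$ if some representation uses only complete paths. We let $\tau(f)$ be the least number of transfers in such a program.

The coefficients determine how much flow each transfer moves. Scan the program backward, and add the weight of each $PQ$ to the weights of $P$ and $Q$. If the transfers are then executed forward with these weights, no flow becomes negative. The same backward scan maps any other path flows to arc flows.

A representation is itself a flow in a network whose arcs, called *pseudo-arcs*, are the paths that it uses. We call this the *current network*. A path may be listed more than once, so splitting an arc into parallel copies needs no transfer. An internal node is *eliminated* when no arc of the current network is incident to it. Our goal is to eliminate all internal nodes.

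In the setting of [10], the terminals are the critical nodes, and $f$ is the residual capacity of the anti-abundant arcs. Any imbalance at a compactible node can be placed on an extra arc to or from a new terminal.

Running times refer to a real RAM with unit-cost arithmetic, comparisons, and uniform random numbers. The machine can also read the binary exponent and the leading $O(\log m)$ bits of a positive number, and round the number down to those bits.

**Lemma 1.** (Elimination lemma). *An internal node of degree $D$ can be eliminated with at most $D$ transfers in $O(D)$ time. The number of arcs does not increase, and the degree of no other node decreases.*

*Proof.* Repeatedly take an entering arc and a leaving arc, and move the smaller of their flows to their concatenation. Each transfer creates one arc and removes at least one arc at the node. Every old arc at the node becomes part of at least one new arc. □

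**Lemma 2.** (Halving lemma). *Suppose that there are at most $m$ arcs and at most $n$ internal nodes. With $O(m)$ transfers and time, one can leave at most $m$ arcs and at most $n/2$ internal nodes.*

*Proof.* Scan the internal nodes, and eliminate each one whose current degree is at most $4m/n$. This takes at most $4m$ transfers. Every surviving node has degree above $4m/n$, and the degrees sum to at most $2m$. □

Repeating Lemma 2 gives the known $O(m\log n)$ bound. The next lemma follows the idea of abundance in [10]: a very small flow can always be sent along a path of much larger arcs.

**Lemma 3.** (Small arcs lemma). *Suppose that there are at most $m$ arcs. With $O(m)$ transfers and time, and without increasing the number of arcs, one can ensure that every arc incident to an internal node $v$ has flow at least $F(v)/(8m^2)$.*

*Proof.* For each internal node $v$, let $W_v$ be a path from $v$ to a terminal whose smallest flow is as large as possible. A scan in reverse topological order finds such paths, each being a single arc or an arc $(v,u)$ followed by $W_u$. One transfer per node makes them available. Since $f$ is a sum of at most $m$ flows on complete paths, every arc of $W_v$ has flow at least $F(v)/m$.

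Call an arc entering $v$ *small* if its flow is initially below $F(v)/(2m^2)$. Visit the internal nodes in topological order. At $v$, move all of the flow remaining on each small entering arc $e$ to the path $eW_v$, and subtract the same amount along $W_v$.

A move subtracts less than $f_a/(2m)$ from an arc $a$ of $W_v$, and there are at most $m$ moves. Hence no arc loses more than half of its flow through these subtractions. The subtractions take $O(m)$ time in all, because their totals can be passed along the first arcs of the paths $W_v$ during the scan.

Each old arc now corresponds to one new arc with the same tail and at least half of its flow. No throughput has increased, and each arc entering an internal node $v$ has flow at least $F(v)/(4m^2)$. Now apply the same procedure with all directions reversed. This gives the same bound for leaving arcs, while each entering arc keeps its head and at least half of its flow. □

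## 3 Cutting arcs into coins

Let $K\ge2$ be a power of two. For $w\in\{K,\dots,2K-1\}$, a *coin of class $w$* is an arc whose flow, called its *size*, is $w2^j$ for some integer $j$. We let $\nu_w=2w/(3K^2)$. Note that $\nu_w\ge 2/(3K)$ and $\sum_w\nu_w\le1$.

We cut each arc so that its expected contribution to every class is proportional to its flow. Each class then satisfies flow conservation in expectation. Our rule is a bounded variant of Kakutani's random splitting of intervals (see [13]).

**Lemma 4.** (Coin lemma). *In $O(1)$ time, an arc with flow $\alpha$ can be split at random into at most four coins and one remainder arc, so that:*

1. *the remainder has flow at most $\alpha/K$;*
2. *the expected total size of the coins of class $w$ is $\nu_w\alpha$;*
3. *for each $t>0$, the probability that some coin is smaller than $t\alpha$ is at most $16t$.*

*Proof.* Let $\sigma$ be the power of two with $\sigma\le\alpha<2\sigma$, and let $\beta=\alpha-\sigma$. Draw $x$ and $y$ independently and uniformly from $[0,\sigma]$. If $x\ge\beta$, cut $\alpha$ into the fragments $x$ and $\alpha-x$. Otherwise, cut it into $x$, $\beta-x$, $y$, and $\sigma-y$.

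Consider the expected number of fragments per unit of size. The first case contributes $2/\sigma$ on $[\beta,\sigma]$. In the second case, $x$ and $\beta-x$ contribute $2/\sigma$ on $[0,\beta]$, while $y$ and $\sigma-y$ contribute $2\beta/\sigma^2$ on $[0,\sigma]$. The total density is therefore the constant $2\alpha/\sigma^2$ on $[0,\sigma]$.

Round each fragment in $[w2^j,(w+1)2^j)$ down to a coin of size $w2^j$, and collect the losses in the remainder. A fragment loses at most a $1/K$ fraction of its size, which proves (1). The expected total size in class $w$ is
$$\sum_{j:\,2^j\le\sigma/(2K)} w2^j\cdot 2^j\cdot\frac{2\alpha}{\sigma^2}=\frac{2w\alpha}{\sigma^2}\cdot\frac{\sigma^2}{3K^2}=\nu_w\alpha,$$
which proves (2). A coin smaller than $t\alpha$ comes from a fragment smaller than $2t\alpha$. The expected number of such fragments is at most $4t\alpha^2/\sigma^2\le16t$, which proves (3). □

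## 4 Links and strands

We regard a coin of size $a$ as the interval of *points* $[0,a)$. Its *tiles* are this interval and all intervals obtained from it by repeated halving.

A *link* at an internal node $v$ identifies, by translation, a tile of a coin entering $v$ with an equally long tile of a coin leaving $v$. Tiles linked at the same end of a coin must be disjoint. Following the links forward and backward from a point, as far as possible, gives the *trajectory* of the point.

A tile is *divided* at one end of its coin if it properly contains a tile linked at that end. The divided tiles at one end, together with their halves, form a binary tree.

The next lemma shows that one transfer per link suffices, however many different trajectories use the link. The argument resembles the reduction of strand diagrams for Thompson's groups [3].

**Lemma 5.** (Linking lemma). *Suppose that there are $c$ coins, $p$ links, and $t$ divided tiles, counted separately at the two ends of each coin. With $p$ transfers, the coins can be replaced by at most $c+t$ pseudo-arcs, called strands. The strands partition the trajectories. Each strand occupies one tile in each of its coins, and its flow is the common length of these tiles. Given the trees of divided tiles, the time is $O(c+p+t)$.*

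*Proof.* A *piece* is a sequence of equally long tiles in consecutive coins, each carried onto the next by a link. We maintain pieces that partition the points, beginning with the coins themselves. Each end of a piece will be of one of three types:

- *open*, if its tile is exactly a tile linked at that end;
- *divided*, if its tile is divided at that end;
- *closed*, if its tile meets no tile linked at that end.

We use two operations. If two open ends are the two sides of one link, we *join* their pieces with a transfer. If a piece has a divided end and no open end, we *halve* all of its tiles, obtaining two pieces on the same path. Since a piece with an open end is never halved, every end remains of one of the three types. For the same reason, each tile of an unused link lies within a single end tile.

Suppose that some end is not closed, and take a piece of greatest flow among those with such an end. If it has no open end, it can be halved. Otherwise, consider the link at an open end. The other tile of this link lies within an end tile of a second piece, and that end is not closed. By maximality, the two tiles are equal, so the pieces can be joined.

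Each join uses up a link, and each halving uses up a divided tile. The process therefore stops with all ends closed and at most $c+t$ pieces. These pieces are the strands. If each piece stores pointers to its end tiles in the trees, a queue of applicable operations can be maintained in $O(1)$ time per operation. □

## 5 Elimination phases

In this section, the integer $m$ bounds the number of arcs, and the real number $n\ge1$ bounds the number of internal nodes. We assume that
$$d=m/n\ \ge\ \max\{d^*,\log^2m\},\tag{1}$$
where $d^*$ is a sufficiently large absolute constant. Let $k$ be the largest power of two with $k^{25}\le d$, and let
$$K=k^5,\qquad \ell=k^2.$$
Thus $d\ge K^5$, and we may assume that $k\ge32$. As in the transitive closure algorithm of Ullman and Yannakakis [12], we use random hubs to cut long paths.

**Algorithm 1.** One elimination phase.

**Step 1.** Apply Lemma 3, and set aside the complete arcs. From now on, $F$ denotes the throughputs at this moment. Split each other arc $e$ into $\lceil df_e/F_e\rceil$ equal copies, where $F_e$ is the least throughput of an internal end of $e$.

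**Step 2.** Apply Lemma 4 independently to each copy. An internal node $v$ is *balanced* if, for every class $w$, the total size of the entering coins of that class lies in $(1\pm1/K)\nu_wF(v)$, and so does that of the leaving coins. Make every unbalanced node a *hub*. Make each balanced node a hub independently with probability $1/k$. The other internal nodes are *ordinary*.

**Step 3.** For each ordinary node $v$ and each class $w$, create links as follows.

- Let $\mu=\nu_wF(v)$, and let $B$ be the largest size of a coin of class $w$ at $v$. Let $L$ be the least multiple of $B$ with $L\ge(1+1/K)\mu$. Divide a circle of length $L$ into *blocks* of length $B$.
- Lay the entering coins of class $w$ consecutively on the circle in nonincreasing order of size, starting at a fixed block boundary.
- Lay the leaving coins of class $w$ in the same way, starting at an independent, uniformly random block boundary.
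- Whenever an entering coin and a leaving coin overlap, link their common part.

**Step 4.** Replace the coins by strands, using Lemma 5. Let $r(v)$ be the throughput of an ordinary node $v$ in the resulting network of strands and remainders. A strand *passes through* the nodes at which two of its coins meet. It is *good* if neither of its ends is ordinary and it passes through at most $2\ell$ nodes. *Select* each good strand independently with probability $1/\ell$. An ordinary node $v$ is *served* if the selected strands through $v$ have total flow at least $2\ell\,r(v)$.

**Step 5.** For each selected strand, make available its prefix and suffix at every node that it passes through. For each served node $v$, withdraw a total of $r(v)$ from the selected strands through $v$, in proportion to their flows in Step 4. Put each withdrawn amount on the prefix ending at $v$ and on the suffix starting at $v$.

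**Step 6.** Treat each served node $v$ as two nodes. Node $v'$ receives the entering arcs from Step 4 and the new suffixes. Node $v''$ receives the new prefixes and the leaving arcs from Step 4. Use Lemma 1 to eliminate all nodes $v'$, and then all nodes $v''$.

We first check that the steps are well defined. Since $\sum_e df_e/F_e\le2dn=2m$, Step 1 leaves at most $3m$ arcs. No arc is split into more than $\lceil d\rceil\le m$ copies. Hence the flow $\alpha$ of each copy incident to an internal node $v$ satisfies
$$F(v)/(8m^3)\le\alpha\le F(v)/d.\tag{2}$$

In Step 3, call an interval *aligned* if it is a block or is obtained from a block by repeated halving. The size of each coin divides $B$ and the sizes of the coins laid before it, so every coin occupies an aligned interval. Two overlapping coins are therefore nested, and their common part is a tile of both. Charging each link to the smaller coin shows that there are no more links at $v$ than coins at $v$.

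In Step 5, each node withdraws at most a $1/(2\ell)$ fraction of a strand, and a good strand passes through at most $2\ell$ nodes. So no flow becomes negative. In Step 6, both $v'$ and $v''$ have inflow and outflow $r(v)$.

**Lemma 6.** *Fix the coins, and let $v$ be ordinary. Each point of a coin incident to $v$ is left unlinked at $v$ with probability at most $3/K$. Moreover, $r(v)\le4F(v)/K$ always holds.*

*Proof.* Fix a class. By (2), $B\le F(v)/d\le\mu/(2K)$. Each of the two layouts leaves uncovered one interval of the circle, of length at most $2\mu/K+B$. Relative to the opposite layout, a point is uniformly distributed over $L/B$ positions spaced $B$ apart. It falls in the uncovered interval with probability at most $(2\mu/K+2B)/L\le3/K$.

The unlinked entering points of the class have measure at most $2\mu/K+B\le3\mu/K$. Summing over the classes, the strands ending at $v$ have total flow at most $3F(v)/K$. The entering remainders add at most $F(v)/K$. □

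**Lemma 7.** *Each internal node is served with probability at least $1-7/k$.*

*Proof.* A sum of independent variables in $[0,c]$ with mean $\mu$ has variance at most $c\mu$. We use this fact twice with $c=F(v)/d$.

By Lemma 4 and Chebyshev's inequality, each of the $2K$ class totals at $v$ violates the balance condition with probability at most $K^2/(d\nu_w)\le3K^3/(2d)$. So $v$ is unbalanced with probability at most $3K^4/d\le1/k$, and it is a hub with probability at most $2/k$.

Now fix the coins, and condition on $v$ being ordinary. Take a point of a coin entering $v$, and follow its trajectory forward. Since the network is acyclic, each node reached is new, and its random choices are independent of the trajectory so far. Each node reached after $v$ is ordinary with probability at most $1-1/k$. At an ordinary node, the trajectory stops with probability at most $3/K$.

Hence the trajectory stops at one of its first $\ell$ ordinary nodes, counting $v$, with probability at most $3\ell/K$. It reaches $\ell$ ordinary nodes after $v$ with probability at most $(1-1/k)^\ell\le2^{-k}$. The same two bounds hold in the backward direction. Thus the point belongs to a good strand through $v$, except with probability at most
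$$6/k^3+2\cdot2^{-k}\le1/k.$$

The coins entering $v$ have total size between $3F(v)/4$ and $F(v)$. By Markov's inequality, the exceptional points have measure above $F(v)/4$ with probability at most $4/k$. Otherwise, the good strands through $v$ have total flow at least $F(v)/2$.

In that case, the selected strands through $v$ have expected total flow at least $F(v)/(2k^2)$, and each strand through $v$ has flow at most $F(v)/d$. By Chebyshev's inequality, the total is below $F(v)/(4k^2)$ with probability at most $8k^2/d\le1/k$. Finally, Lemma 6 and $k\ge32$ give
$$2\ell\,r(v)\le8F(v)/k^3\le F(v)/(4k^2).$$
Adding the failure probabilities proves the lemma. □

**Theorem 1.** *There is an absolute constant $C$ such that, under assumption (1), one can obtain a current network with at most $Cm$ arcs and at most $n/d^{1/26}$ internal nodes. This takes $O(m)$ transfers and $O(m)$ expected time.*

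*Proof.* We run Algorithm 1, and we discard the attempt and start again as soon as one of the following events occurs.

- (a) Some coin is smaller than $1/(1000m)$ times the copy from which it was cut.
- (b) More than a $4/\ell$ fraction of the strands are selected.
- (c) More than $28n/k$ internal nodes are not served.

By Lemma 4, Lemma 7, and Markov's inequality, these events have probabilities at most $1/20$, $1/4$, and $1/4$. The expected number of attempts is therefore $O(1)$. A successful attempt eliminates every served node. It leaves at most $28n/k\le56n/d^{1/25}\le n/d^{1/26}$ internal nodes, provided that $d^*$ is large enough. It remains to bound the cost of an attempt.

Steps 1 and 2 take $O(m)$ transfers and time. In the absence of (a), inequality (2) shows that each class has only $R=O(\log m)$ possible sizes at each node. Since $K\le d^{1/5}$ and $\log m\le d^{1/2}$, we have $nKR=O(m)$. Thus bucket sorting orders the coins for Step 3 in $O(m)$ time.

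Next we count divided tiles. Each is an aligned interval that properly contains a coin of the opposite layout. Fix one layout, and consider the aligned intervals that properly contain one of its coins. Those that the layout covers completely are the branching vertices of a binary forest whose leaves are coins, so they are fewer than the coins. Each of the others has in its interior the point where the layout stops, so there is at most one of each length. The total is $O(m+nKR)=O(m)$.

One pass along a layout builds the forest of these intervals. Traversing the two forests of a circle together yields the links and the trees required by Lemma 5. By the balance condition, the number of blocks on a circle is at most a constant times its number of coins. Hence Step 3 and the application of Lemma 5 take $O(m)$ transfers and time, and they produce $O(m)$ strands. Recording the number of coins in each piece identifies the good strands.

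In the absence of (b), there are $O(m/\ell)$ selected strands. Each can be expanded into its coins, and all of its prefixes and suffixes can be formed, with $O(\ell)$ transfers and time. Thus Steps 4 and 5 cost $O(m)$ and leave $O(m)$ arcs.

In Step 6, every arc leaving a node $v'$ ends at a hub or a terminal. So no arc joins two such nodes, and eliminating one does not change the degree of another. By Lemma 1, eliminating all of them costs $O(m)$. Every arc entering a node $v''$ still starts at a hub or a terminal, so the same argument applies to those nodes. □

## 6 Decompositions with $O(m\log\log n)$ transfers

A phase may multiply the number of arcs by a constant. We undo this growth by linear algebra, which needs no transfers.

**Theorem 2.** *Every flow on an acyclic network with $n\ge1$ internal nodes and $m$ arcs satisfies $\tau(f)=O(m\lambda(n,m))$. A program of this size, with real path flows, can be found in expected polynomial time.*

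*Proof.* By Lemma 1, we may assume that $m$ is large. Let $\bar d=\max\{d^*,\log^2m\}$. If $m/n<\bar d$, apply Lemma 2 until (1) holds. This takes $O(m\log\bar d)=O(m\log\log m)$ transfers. In this case $\log_dn\ge(\log m-\log\bar d)/\log\bar d$, so the cost is $O(m\lambda(n,m))$.

Now apply Theorem 1 repeatedly. After each phase we have a representation $f=\sum_Py_P\chi^P$ in $\mathbb R^m$. By Carathéodory's theorem for cones, some $m$ or fewer of the same paths also represent $f$, and Gaussian elimination finds them. This change restores the bound of $m$ arcs and brings back no eliminated node.

Let $n_j$ be the bound on the number of internal nodes after $j$ phases, and let $d_j=m/n_j$. Then $d_0\ge d$ and $d_{j+1}=d_j^{27/26}$. No internal node remains once $d_j>m$. Since $\log m/\log d\le1+\log_dn$, there are $O(\lambda(n,m))$ phases, each with $O(m)$ transfers. □

## 7 An $o(m\log n)$ time algorithm

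Gaussian elimination is the only slow step in Section 6. We can omit it if we first use Lemma 2 to reduce the number of phases.

**Theorem 3.** *There are absolute constants $a\ge1$ and $\gamma>0$ such that, in the model of Section 2, an acyclic flow with $n\ge2$ internal nodes and $m$ arcs can be decomposed in expected time*
$$O\big(m\cdot\min\{(2+\log_dn)^a,\ \log^{1-\gamma}n\}\big).$$
*The output is a program together with real path flows. In particular, the expected time is $O(m)$ if $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.*

*Proof.* We may assume that $m$ is large, and that the constant $C$ of Theorem 1 is an integer at least 2. Choose $d'\ge\max\{d,\bar d\}$, and apply Lemma 2 until at most $m/d'$ internal nodes remain.

Then run the phases without Gaussian elimination, using $m_j=C^jm$ as the bound on the number of arcs. The ratios $d_j=m_j/n_j$ satisfy $d_{j+1}=Cd_j^{27/26}$. Assumption (1) persists, because $d_j$ at least doubles while $\log^2m_j$ at most doubles.

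A phase with $d_j^{1/26}>n$ eliminates all remaining internal nodes. Hence the number of phases is $J=O(\log(2+\log_{d'}n))$. Their total expected time is
$$O(C^Jm)=O\big(m(2+\log_{d'}n)^a\big)$$
for a constant $a\ge1$.

For the first bound, take $d'=\max\{d,\bar d\}$. As in Theorem 2, the halving costs $O(m\lambda(n,m))$, which is within the bound.

For the second bound we may assume that $m<n^2$, since otherwise the first bound is $O(m)$. Let $\gamma=1/(a+1)$ and $d'=\max\{d,2^{\log^{1-\gamma}n}\}$. Then $d'\ge\bar d$ for large $n$. The halving costs $O(m\log^{1-\gamma}n)$, and the phases cost $O(m\log^{a\gamma}n)=O(m\log^{1-\gamma}n)$. □

## 8 A matching lower bound

For $b,g\ge2$, the *necklace* has nodes $0,1,\dots,b$, terminals $0$ and $b$, and a *bundle* of $g$ parallel arcs from $i-1$ to $i$ for each $i$. It has $m=bg$ arcs.

We choose a random flow $f$ of value 1. Independently in each bundle, the $g$ arc flows are uniform on the simplex of nonnegative vectors with sum 1. As coordinates we use all arcs except the last of each bundle. The set of flows then has dimension
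$$\kappa=b(g-1)\ge m/2$$
and volume $((g-1)!)^{-b}$.

We show that one program can represent only a small fraction of these flows, and that there are few programs whose transfers are spread thinly over the nodes. For a given program, $D_v$ denotes the number of transfers at $v$. We take $0\log0=0$.

**Lemma 8.** (Volume lemma). *Fix a set $H$ of $h$ internal nodes, and a program with $s$ transfers, none at a node of $H$. The probability that $f$ has a representation by available paths with both ends in $H\cup\{0,b\}$ is at most*
$$2^{m+2s}\big(3(h+1)/b\big)^\kappa.$$

*Proof.* The set $H$ cuts the necklace into $h+1$ segments. Suppose that segment $i$ has $m_i$ arcs, $s_i$ transfers, and $\kappa_i$ coordinates. Every path in the representation spans exactly one segment, and the coefficients in each segment sum to 1. By Carathéodory's theorem, the restriction of $f$ to segment $i$ lies in a simplex spanned by at most $\kappa_i+1$ available paths. There are at most $2^{m_i+s_i}$ such simplices.

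A full-dimensional one has volume $|\det M|/\kappa_i!$, where each row of $M$ consists of the coordinates of a path followed by a 1. Subtract from the last column the columns belonging to the first bundle of the segment. The result is the column of the omitted arc of that bundle. So, up to sign, $\det M$ is a minor of the incidence matrix of available paths and arcs in the segment.

This minor has absolute value at most $2^{s_i}$, by an argument of Morgenstern [9]. The matrix begins as an identity matrix. Each transfer appends the sum of two rows, which at most doubles the largest absolute value of a minor.

The probability is therefore at most $2^{m+2s}((g-1)!)^b/\prod_i\kappa_i!$. We have $((g-1)!)^b\le(g-1)^\kappa$. By the convexity of $x\log x$,
$$\prod_i\kappa_i!\ \ge\ \prod_i(\kappa_i/3)^{\kappa_i}\ \ge\ \Big(\frac{\kappa}{3(h+1)}\Big)^\kappa.$$
Substituting $\kappa=b(g-1)$ completes the proof. □

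**Lemma 9.** (Counting lemma). *Consider pairs consisting of a set $H$ of internal nodes and a program with at most $S$ transfers and $\sum_vD_v\log D_v\le E$. If programs with the same available paths are identified, there are at most $2^{4m+7S+2E}$ such pairs.*

*Proof.* We encode a pair as a binary string. First write $H$, using at most $b$ bits. Then write the numbers $D_v$ in unary, using at most $b+S$ bits. Number the transfers at each node $v$ from 1 to $D_v$.

Each arc, and each path produced by a transfer, has a *record* made of two lists. The first names the transfers at its last node in which it is the left operand. The second names the transfers at its first node in which it is the right operand. An entry at $v$ is written as a 1 followed by $\lceil\log D_v\rceil$ bits, and each list ends with a 0.

Write the records in the order given by a queue. The queue initially holds the arcs, and a transfer enters it when the records of both of its operands have been written. A decoder can maintain the same queue. It therefore knows each path, including its ends, before it reads the record of that path.

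There are $2D_v$ entries at $v$. The length of the string is thus at most
$$2b+S+2(m+S)+\sum_v2D_v(2+\log D_v)\ \le\ 3m+7S+2E.$$
There are at most $2^{4m+7S+2E}$ strings of this length or less. □

**Theorem 4.** *For all $n\ge1$ and $m\ge2n+2$, there is a flow on an acyclic network with $n$ internal nodes and $m$ arcs, parallel arcs allowed, for which $\tau(f)=\Omega(m\lambda(n,m))$.*

*Proof.* Take the necklace with $b=n+1$ and $g=\lfloor m/b\rfloor$. Any unused arcs can join $0$ directly to $b$. Up to constant factors, we may therefore assume that $m=bg$ and prove the bound $\Omega(m\log(2+\log_gb))$.

With probability 1, the random flow $f$ is not in the convex hull of $\kappa$ or fewer complete paths. Each complete path needs its own transfer, so
$$\tau(f)>\kappa\ge m/2.\tag{3}$$
This settles the case $b<4$. For $b\ge4$, let $S=m\log\log b$, and define the thresholds
$$\theta_j=(g\log b)^{256\cdot2^j},\qquad j=0,1,\dots$$
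Let $J$ be the number of thresholds that are at most $b$.

Fix one of these $J$ thresholds $\theta$. Call $f$ *easy for $\theta$* if it is decomposed by a program with at most $S$ transfers for which
$$\sum_{v:\,D_v\le\theta}D_v\log D_v\ \le\ E,\qquad\text{where } E=\frac m{16}\log\theta.\tag{4}$$
We claim that this has probability at most $\theta^{-m/16}$.

Given such a program, let $H=\{v:D_v>\theta\}$, so that $h=|H|\le S/\theta$. Cut every available path at the nodes of $H$. A transfer at a node of $H$ creates no new part. Any other transfer creates at most one, namely the last part of its left operand followed by the first part of its right operand. By induction, all of the parts are available in a program with no transfers at $H$ and with $D_v$ transfers at every other node $v$. The flow $f$ is represented by parts with both ends in $H\cup\{0,b\}$.

By Lemmas 8 and 9, the probability that $f$ is easy for $\theta$ is at most
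$$2^{5m+9S+2E}\Big(\frac{3(S/\theta+1)}b\Big)^\kappa.$$
Since $(g\log b)^{256}\le\theta\le b$, we have
$$5m+9S\le14m\log\log b\le\frac m{16}\log\theta$$
and
$$\frac{3(S/\theta+1)}b\le\frac{3(g\log\log b+1)}\theta\le\theta^{-1/2}.$$
The probability is thus at most $\theta^{m/16+m/8-m/4}=\theta^{-m/16}$, as claimed.

These probabilities sum to less than $1/2$ over all thresholds. Choose a flow $f$ that satisfies (3) and is easy for none of them. If $\tau(f)>S$, we are done. Otherwise, an optimal program violates (4) at each of the $J$ thresholds. Dividing by $\log\theta_j$ and summing gives
$$\frac{mJ}{16}\ \le\ \sum_vD_v\sum_{j:\,\theta_j\ge D_v}\frac{\log D_v}{\log\theta_j}\ \le\ 2\sum_vD_v\ =\ 2\tau(f).$$
The second inequality holds because $\log\theta_j$ doubles with $j$. Together with (3), this gives $\tau(f)=\Omega(m(1+J))$.

Finally, let $\rho=\log_gb$, so that $\rho\le\log b$. If $\rho\ge1$, then
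$$2^J\ \ge\ \frac{\log b}{256(\log g+\log\log b)}\ \ge\ \frac1{512}\min\Big\{\rho,\frac{\log b}{\log\log b}\Big\}=\Omega(\sqrt\rho).$$
Hence $1+J=\Omega(\log(2+\rho))$, which also holds trivially if $\rho<1$. □

Parallel arcs are not needed in the sparse case. Subdivide every arc of the necklace with $g=2$. Deleting the second half of each arc from all paths turns a program for this simple network into a program for the necklace with no more transfers. So the bound $\Omega(m\log\log n)$ still applies.

We close by showing that comparisons alone cannot give Theorem 3. Call an algorithm *comparison-based* if the program that it outputs depends on the flow values only through the outcomes of two-way tests. It may test arbitrary functions of those values, and it may be randomized.

**Theorem 5.** *On the random necklace flow, every comparison-based algorithm that always outputs a decomposing program uses $\Omega(m\log b)$ tests and transfers, in total, in expectation.*

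*Proof.* Let $T$ be this expectation. By Markov's inequality and averaging, we can fix the random choices of the algorithm so that, with probability at least $1/2$ over $f$, it uses at most $2T$ tests and transfers. These runs produce at most $2^{2T}$ different programs. Lemma 8 with $H=\emptyset$ gives
$$\tfrac12\le2^{2T}\,2^{m+4T}\,(3/b)^\kappa.$$
Thus $6T\ge\kappa\log(b/3)-m-1$, which proves the theorem for large $b$. For bounded $b$, it follows from (3). □
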